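# ONE LSTM FOR ALL BAGS-OF-n-GRAMS: OPTIMAL MEMORY, INDEPENDENT OF n AND OF DOCUMENT LENGTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Arora, Khodak, Saunshi and Vodrahalli (2018) proved that an LSTM embedding can compete with linear classifiers over unordered Bags-of-$n$-Grams. Their memory bound is of order $n^2T\varepsilon^{-4}\log V$, up to logarithmic factors. Here $T$ is the document length, $V$ the vocabulary size, and $\varepsilon$ the excess loss per unit of classifier norm. We show that memory $O(\varepsilon^{-2}\log V)$ suffices for ordered $n$-grams, whatever $n$ and $T$ are, with one LSTM serving all classification tasks. Against a minimizer of the logistic loss of norm $B$, memory $O(d)$ gives approximation error $O(B^2\log V/d)$. Both rates are optimal up to constants among all task-independent embeddings, linear or not. The same rates hold in the original unordered setting, with $O(n^2\log V)$ additional working memory. The proof uses the overlaps between the $n$-grams of a document, which allow far more compression than sparsity does.

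## 1 INTRODUCTION

An unsupervised text embedding is computed before its downstream task is known. A natural test is whether it supports classification as well as the Bag-of-$n$-Grams (BonG) vector does, on every task. Arora et al. (2018) gave the first guarantee of this kind for LSTMs. They showed that an LSTM can apply a matrix with the restricted isometry property (RIP) to an unordered version of the BonG vector, and that such measurements preserve the loss of linear classifiers.

How much memory does this take? Their bound grows linearly with the document length and quadratically with $n$, so it exceeds the number of bits in the document itself. Any argument through RIP for all sparse vectors has a cost of this kind: a near-isometry on the $2T$-sparse vectors of $\mathbb R^{V^n}$ needs $\Omega(T\log(V^n/T))$ rows (Foucart & Rauhut, 2013).

Most sparse vectors, however, do not come from documents. A stretch of $n$ consecutive $n$-grams is specified by only $2n-1$ words, and these $n$-grams are distinct unless the text is locally periodic. We use this structure to obtain the following results.

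1. A single LSTM with memory $O(\varepsilon^{-2}\log V)$ competes with every linear BonG classifier on every task (Section 4). The bound does not involve $n$ or $T$. Word order is kept and words may repeat.
2. No embedding of dimension $d$ achieves a better rate, however it is computed (Section 5). In this sense $n$-grams cost no more than unigrams.
3. With the usual sigmoid and tanh activations, the same guarantees hold with memory $O(d\log d)$ in place of $O(d)$ (Corollary 4.1).

| Result | Features | Memory |
|---|---|---|
| Arora et al. (2018) | unordered, no repeats | $\tilde O(n^2TB^4\alpha^{-4}\log V)$ |
| Theorem 4.1 | unordered, no repeats | $O((B^2\alpha^{-1}+n^2)\log V)$ |
| Theorem 4.1 | ordered, unrestricted | $O(B^2\alpha^{-1}\log V)$ |
| Theorem 5.1 (any embedding) | either | $\Omega(B^2\alpha^{-1}\log V)$ |

Table 1: Memory for approximation error $\alpha\le\min(1,B^2)$ against a logistic loss minimizer of norm $B$. The first row bounds the number of $n$-grams by $V^n$. The last row holds in the range stated in Theorem 5.1.

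## 2 RELATED WORK

The closest work is Theorem 4.1 of Arora et al. (2018), which builds on the compressed learning bound of Calderbank et al. (2009). Kasiviswanathan & Rudelson (2019) extended its RIP analysis to linear transformations of the same embeddings.

If the task is fixed before a random embedding is drawn, dimension-free bounds follow from random features (Rahimi & Recht, 2008), feature hashing (Weinberger et al., 2009) or random projections (Reeve & Kabán, 2021); see also Kamath et al. (2020). In those bounds the successful draws depend on the task. The RIP event of Arora et al. covers all tasks at once, and this is the guarantee we study. Our lower bound shows that it cannot be dimension-free.

We borrow several ideas. Sketching with four-wise independent hash values is due to Alon et al. (1999). We obtain higher independence by composing a fixed feature map with a random linear form, as in Siegel (2004) and Thorup (2013). The features are the threshold distinguishers of Thorup (2015). Our lower bounds on the norms of measurements follow the small-ball method of Mendelson (2015). Treating periodic and aperiodic text separately is standard in string algorithms, such as the streaming pattern matching of Porat & Porat (2009). The new result is Lemma 4.1, which gives one measurement matrix for all documents whose dimension and streaming cost are free of $n$ and $T$.

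## 3 DOCUMENT EMBEDDINGS

This section defines the count vectors, the hash functions that measure them, and the LSTMs that evaluate the measurements.

Throughout, $V\ge2$ and $1\le n\le T$. We write $\log$ for the base-2 logarithm, $\|\cdot\|$ for the Euclidean norm, and square brackets for concatenation. The set $\operatorname{aconv}\mathcal X$ is the convex hull of $\mathcal X\cup-\mathcal X$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. All constants in $O(\cdot)$ are absolute.

### 3.1 The Bag-of-n-Grams Vector

For a document $\omega=(w_1,\dots,w_{|\omega|})$ with $|\omega|\le T$, let
$$\mu_k(\omega)=\frac1T\sum_{t=k}^{|\omega|}e_{(w_{t-k+1},\dots,w_t)},\qquad x(\omega)=\frac1{\sqrt n}\,[\mu_1(\omega),\dots,\mu_n(\omega)].\tag{1}$$
This is the BonG vector, scaled as in Arora et al. Their theorem concerns the *Bag-of-$n$-Cooccurrences* (BonC). In that setting the tuples in (1) are replaced by sets, and two occurrences of a word in a document must be at least $n$ positions apart.

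In either setting, $\mathcal X$ is the set of all vectors $x(\omega)$ and $\mathcal Z=\operatorname{aconv}\mathcal X$. We write a point of $\mathcal Z$ as $z=n^{-1/2}[\mu_1,\dots,\mu_n]$. Then $\|\mu_k\|_1\le1$ for every $k$.

### 3.2 Low-Dimensional n-Gram Embeddings

Our measurements are built from sums $\langle\sigma,\nu\rangle=\sum_g\sigma(g)\nu_g$, where $\sigma$ is a hash function. Fix an odd prime $P$ and identify $\mathbb F_P$ with $\{0,\dots,P-1\}$. The objects being counted are encoded as distinct vectors $g$ over $\mathbb F_P$, called *keys*. Each key has a *tag* $\tau(g)$, which is another vector over $\mathbb F_P$.

Given a map $\psi$ from tags to bit vectors, define
$$\sigma(g)=\chi\Big(Q(\langle\xi,g\rangle)+\langle\zeta,\psi(\tau(g))\rangle\Big),\qquad \chi(a)=\frac{2a-P+1}{P}\in[-1,1].\tag{2}$$
The argument of $\chi$ is computed in $\mathbb F_P$. The vectors $\xi,\zeta$ and the polynomial $Q$, of degree at most three, are independent and uniform.

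**Lemma 3.1.** *Let $\mathcal F$ be a nonempty family of sets of at most $L\le P/2$ tags. There is a map $\psi$, depending only on $\mathcal F$, with $O(L+\log|\mathcal F|)$ coordinates, each comparing an affine function over $\mathbb F_P$ with a threshold, such that (2) has the following properties.*

*(H1) On any set of keys whose tags are distinct and lie in one member of $\mathcal F$, the values of $\sigma$ are independent and uniform on $\chi(\mathbb F_P)$. In particular they have mean zero.*

*(H2) Every real vector $\nu$ indexed by keys satisfies $\mathbb E|\langle\sigma,\nu\rangle|\ge\|\nu\|/50-P^{-1/4}\|\nu\|_1$.*

The proof is in Appendix B.1. Many hash functions can share one evaluation of $\psi$, after which each costs only $O(1)$ nonlinear operations.

### 3.3 LSTM Representations

We use the model of Arora et al. Starting from $h_0=0$, an LSTM with word vectors $v_w$ computes
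$$h_t=\mathsf f(\mathcal T_f(v_{w_t},h_{t-1}))\circ h_{t-1}+\mathsf i(\mathcal T_i(v_{w_t},h_{t-1}))\circ\mathsf g(\mathcal T_g(v_{w_t},h_{t-1})).\tag{3}$$
The maps $\mathcal T_*$ are affine. The activations $\mathsf f,\mathsf i,\mathsf g$ are elementwise, nondecreasing and almost everywhere differentiable. The *memory* is the dimension of $h_t$. A document is followed by a fixed number of padding tokens with word vector zero, and its representation is the final state.

Our word vectors are distinct sign vectors with first coordinate $1$. It is convenient to describe the computation as a *window circuit*, which has three parts.

- A buffer holds a fixed number of the latest word vectors $v_{w_t},v_{w_{t-1}},\dots$, with zeros before the start of the document.
- Gates are arranged in $O(1)$ layers. A gate reads integer linear combinations $a,b$ of buffer entries and earlier gates. It returns $a$, or $\mathbf 1[a\ge0]$, or $ab$, or $a\bmod P$. When $a$ is a bit, the gate may instead be a counter $r_t=a(r_{t-1}+1)$ with $r_0=0$.
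- Each output is a fixed real multiple of the sum of one gate over $t=1,\dots,|\omega|$.

The circuit has *size* at most $M$ if it has at most $M$ buffer entries, gates and outputs, and if its integer coefficients, its moduli, and the operands of its product and remainder gates are bounded by $M^{O(1)}$. As an exception, any counter may be multiplied by a bit.

**Proposition 3.1.** *Consider a window circuit of size at most $M$, where $M\ge2$.*

*(a) There is an $O(M)$-memory LSTM, with $\mathsf f,\mathsf i$ the identity and $\mathsf g=\lfloor\cdot\rfloor$, whose representation after $O(1)$ padding tokens is the circuit's output followed by zeros. Every cell always holds a fixed multiple of an integer with $O(\log(MT))$ bits.*

*(b) For every $\eta>0$ there is an $O(M\log M)$-memory LSTM, with $\mathsf f,\mathsf i$ the logistic sigmoid and $\mathsf g=\tanh$, that uses $O(\log M)$ padding tokens. On every document, a fixed multiple of its representation is within distance $\eta$ of the circuit's output followed by zeros.*

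The proof is in Appendix B.2. The bit bound in (a) shows that the construction does not hide long strings in real numbers.

## 4 LSTMS AS OPTIMAL COMPRESSED LEARNERS

Let $\ell(a)=\ln(1+e^{-a})$. For a distribution $\mathcal D$ over documents with labels $y\in\{\pm1\}$, put $\ell_{\mathcal D}(\theta)=\mathbb E\,\ell(y\langle\theta,x(\omega)\rangle)$. We use the same notation for a linear classifier $\beta$ over an embedding.

**Theorem 4.1.** *For all $V,n,T$ and $d\ge\log V$ there is an $O(d)$-memory LSTM with the following property.*

*Take any distribution $\mathcal D$, any $B>0$ and any $0<\delta\le1/2$. Let $\hat\beta$ minimize the $\ell_2$-regularized logistic loss on the representations of $m$ independent samples, with a suitable coefficient depending only on $B,m,\delta$. With probability at least $1-\delta$, every BonG classifier $\theta$ with $\|\theta\|\le B$ satisfies*
$$\ell_{\mathcal D}(\hat\beta)\le\ell_{\mathcal D}(\theta)+O\left(B\sqrt{\frac{\log V}{d}}+B\sqrt{\frac{\log(1/\delta)}{m}}\right).\tag{4}$$
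*If $\theta_0$ minimizes $\ell_{\mathcal D}$ over all BonG classifiers and $\|\theta_0\|\le B$, then on the same event*
$$\ell_{\mathcal D}(\hat\beta)\le\ell_{\mathcal D}(\theta_0)+O\left(\frac{B^2\log V}{d}+B\sqrt{\frac{\log(1/\delta)}{m}}\right).\tag{5}$$
*The same statements hold for BonC with memory $O(d+n^2\log V)$. In that case all but $O(d)$ coordinates of the representation are identically zero.*

The probability is over the sample alone. The weights of the LSTM are fixed before $\mathcal D$ is chosen.

The improvement does not come merely from the factor $1/T$ in (1). If $T\ge2n$, a document of length $T$ has $\|x\|\ge1/(2\sqrt T)$. Thus $d=T\varepsilon^{-2}\log V$ makes the first error term in (4) at most $O(\varepsilon B\|x\|)$. This scale-invariant guarantee still needs no factor of $n$.

**Corollary 4.1.** *For every $\eta\in(0,1]$, Theorem 4.1 holds with sigmoid gates and a tanh input function, if each memory bound $M$ is replaced by $O(M\log M)$ and $B\eta$ is added to (4) and (5).*

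### 4.1 Compression and Learning

Learning needs only a one-sided condition, imposed on the convex hull of the signals.

**Definition 4.1.** *A matrix $A$ is $(\mathcal X,\varepsilon)$-faithful if $\|z\|\le\|Az\|+\varepsilon$ for every $z\in\operatorname{aconv}\mathcal X$.*

This is a version of the robust width property of Cahill & Mixon (2021). Standard duality and a generalization bound turn it into a learning guarantee, proved in Appendix C.

**Theorem 4.2.** *Suppose $A$ is $(\mathcal X,\varepsilon)$-faithful and $\|Ax\|\le R$ on $\mathcal X$. Fix $\mathcal D,B,m,\delta$ as above, and let $\hat\beta$ be the suitably regularized logistic classifier over the features $Ax$. With probability at least $1-\delta$, every $\theta$ with $\|\theta\|\le B$ satisfies*
$$\ell_{\mathcal D}(\hat\beta)\le\ell_{\mathcal D}(\theta)+\varepsilon B+O\left(RB\sqrt{\log(1/\delta)/m}\right).$$
*If $\theta$ is an unconstrained minimizer of $\ell_{\mathcal D}$, then $\varepsilon B$ can be replaced by $\varepsilon^2B^2/8$.*

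### 4.2 Proof of Main Result

It remains to find a faithful matrix that an LSTM can apply.

**Lemma 4.1.** *For every integer $s\ge1$ there is an $(\mathcal X,C/\sqrt s)$-faithful matrix $A$ with $O(s\log V)$ rows and $\|Ax\|\le C$ on $\mathcal X$. The map $\omega\mapsto Ax(\omega)$ is computed by a window circuit of size $O(s\log V)$ for BonG, and of size $O((s+n^2)\log V)$ for BonC.*

The full proof is in Appendix D. The idea is to group the orders $k\in[K,2K)$ and cut the text into blocks of about $K$ positions.

An aperiodic block has $V^{O(K)}$ possible contents, and its frequency vectors have squared norm $O(1/K)$. A periodic pattern of period $p$ has at most $V^p$ possible contents, and its frequency vector has squared norm $1/p$. In both cases, entropy times squared norm is $O(\log V)$. This product controls the number of measurements.

When $K$ is much larger than $s$, the aperiodic $k$-grams are too rare to matter. The periodic ones are determined by the last $O(s)$ words and a counter. The LSTM therefore never stores a long $n$-gram.

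*Proof of Theorem 4.1.* Apply Lemma 4.1 with $s=\lfloor d/\log V\rfloor$, and implement the circuit by Proposition 3.1(a). Theorem 4.2, with $R=C$ and $\varepsilon=O(\sqrt{\log V/d})$, gives (4) and (5). □

*Proof of Corollary 4.1.* Use Proposition 3.1(b), absorbing the fixed multiple into the regularization coefficient. The features have norm at most $C+1$. The loss of the comparison classifier in Appendix C, whose norm is at most $B$, changes by at most $B\eta$. □

## 5 LOWER BOUNDS FOR ARBITRARY EMBEDDINGS

Could training the weights, or changing the architecture, improve these rates? The next result rules this out for any embedding that is fixed before the task.

**Theorem 5.1.** *Let $T\ge2n$, and let $d$ be an integer with $8\le d\le V^{n/8}$. For BonG assume $d\ge\log V$. For BonC assume $d\ge n\log V$ and $V\ge n^2$. Let $\phi$ be any map from documents to $\mathbb R^d$, and let $0<B\le\sqrt{d/\log V}$.*

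*(a) There are a distribution $\mathcal D$ and a classifier $\theta$ with $\|\theta\|\le B$ such that every linear classifier $\beta$ over $\phi$ has $\ell_{\mathcal D}(\beta)\ge\ell_{\mathcal D}(\theta)+cB\sqrt{\log V/d}$.*

*(b) There is a distribution $\mathcal D$ with a loss minimizer $\theta_0$ of norm at most $B$ such that every linear classifier $\beta$ over $\phi$ has $\ell_{\mathcal D}(\beta)\ge\ell_{\mathcal D}(\theta_0)+cB^2\log V/d$.*

Some upper limits on $d$ and $B$ are necessary. The BonG vector has fewer than $2V^n$ coordinates, and the zero classifier always has loss $\ln2$. The proof, in Appendix E, is a packing argument of the kind used for Gelfand widths (Foucart & Rauhut, 2013, Chapter 10), applied to periodic documents.

## 6 CONCLUSION

We determined, up to constants, the tradeoff between memory and approximation error for an LSTM that must compete with all linear BonG classifiers. The tradeoff depends on neither the $n$-gram order nor the document length.

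Two gaps remain. Sigmoid and tanh activations cost an extra logarithmic factor in our construction. For BonC the output dimension is optimal, but the working memory is shown to be optimal only when $d\ge n^2\log V$. Our results concern the existence of weights, and do not show that training finds them.

## A BACKGROUND

Besides the inequalities of Chernoff, Hoeffding, McDiarmid and Doob, we use the following results.

**Theorem A.1** (Fine & Wilf, 1965). *Two bi-infinite words with periods $p$ and $q$ that agree on $p+q$ consecutive positions are equal.*

**Theorem A.2** (Thorup, 2015, Theorem 3). *Let the values of a random function $F$ be pairwise independent and uniform on $\{0,\dots,P-1\}$. Let $\vartheta$ be independent of $F$ and uniform on the same set. If elements $a_\tau$ of an abelian group are nonzero for exactly $j\ge1$ indices $\tau$, then $\sum_\tau a_\tau\mathbf 1[F(\tau)\le\vartheta]\ne0$ with probability at least $(1-j^2/P^2)/8$.*

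**Theorem A.3** (symmetrization and contraction; van der Vaart & Wellner, 1996, Lemma 2.3.6; Ledoux & Talagrand, 1991, Theorem 4.12). *Let $Y_i$ be finitely many independent bounded random linear functionals on a Euclidean space. Let $\mathcal M$ be a compact set, $\lambda_i$ real numbers, and $\epsilon_i$ independent uniform signs. For every convex nondecreasing $\Phi:\mathbb R_+\to\mathbb R_+$,*
$$\mathbb E\,\Phi\Big(\sup_{\nu\in\mathcal M}\Big|\sum_i\lambda_i\big(|Y_i(\nu)|-\mathbb E|Y_i(\nu)|\big)\Big|\Big)\le\mathbb E\,\Phi\Big(4\sup_{\nu\in\mathcal M}\Big|\sum_i\epsilon_i\lambda_iY_i(\nu)\Big|\Big).$$

**Theorem A.4** (Sridharan et al., 2008, from Theorem 1). *Suppose the features have norm at most $R$. Let $\hat\beta$ minimize the average logistic loss on $m$ independent samples plus $\frac\lambda2\|\beta\|^2$. For $\delta\le1/2$, with probability at least $1-\delta$, every $\beta$ satisfies*
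$$\ell_{\mathcal D}(\hat\beta)\le\ell_{\mathcal D}(\beta)+\frac\lambda2\|\beta\|^2+O\left(\frac{R^2\log(1/\delta)}{\lambda m}\right).$$

We also use this form of Hölder's inequality:
$$\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}.\tag{6}$$

## B DOCUMENT EMBEDDINGS

### B.1 Proof of Lemma 3.1

Draw $D$ independent coordinates $\psi_j(\tau)=\mathbf 1[F_j(\tau)\le\vartheta_j]$, with $F_j$ a uniform affine function over $\mathbb F_P$ and $\vartheta_j$ uniform. Fix $S\in\mathcal F$. If the coordinates drawn so far, restricted to $S$, do not span $\mathbb F_P^S$, choose a nonzero vector annihilating them. By Theorem A.2, the next coordinate is not annihilated with probability at least $3/32>1/11$. In that case the rank increases.

For $D\ge22L$, Chernoff's bound shows that the final rank is below $|S|$ with probability at most $e^{-D/88}$. Take a union bound over $\mathcal F$. For some $D=O(L+\log|\mathcal F|)$ we can then fix $\psi$ so that, for every $S\in\mathcal F$, the vectors $\psi(\tau)$, $\tau\in S$, are linearly independent. Their inner products with $\zeta$ are independent and uniform. Conditioning on $Q$ and $\xi$ proves (H1).

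For (H2), normalize $\|\nu\|_1=1$ and put $\rho=\|\nu\|\le1$ and $Y=\langle\sigma,\nu\rangle$. For up to four distinct keys, the values $\langle\xi,g\rangle$ are distinct except with probability $6/P$. When they are distinct, the randomness of $Q$ makes the corresponding values of $\sigma$ independent and uniform on $\chi(\mathbb F_P)$. That distribution has mean zero and variance $(1-P^{-2})/3\ge1/4$.

Each mixed moment of order at most four therefore differs from its value under independence by at most $12/P$. Hence
$$\mathbb EY^2\ge\rho^2/4-12/P,\qquad\mathbb EY^4\le3\rho^4+12/P.$$
If $\rho\ge10P^{-1/4}$, these give $\mathbb EY^2\ge\rho^2/8$ and $\mathbb EY^4\le4\rho^4$, so (6) yields $\mathbb E|Y|\ge\rho/50$. Otherwise the right side of (H2) is negative. □

### B.2 Proof of Proposition 3.1

Let $e_t$ be the first coordinate of the current input. It equals $1$ on words and $0$ on padding.

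(a) We use cells of the form $r_t=Fr_{t-1}+I\lfloor G\rfloor$, where $F,I$ are affine and $G$ is linear in the values that the cell reads.

| Operation | $F$ | $I$ | $G$ |
|---|---|---|---|
| buffer entry | $0$ | $e_t$ | input entry, or previous value of the preceding slot |
| copy of $a$ | $0$ | $1$ | $a$ |
| $ab$ | $0$ | $a$ | $b$ |
| $\mathbf 1[a\ge0]$, where always $-U<a<U$ | $0$ | $1$ | $a/U+e_t$ |
| $\lfloor a/P\rfloor$ | $0$ | $1$ | $a/P$ |
| counter | $a$ | $1$ | $a$ |
| output $\kappa\sum_ta$ | $1$ | $\kappa$ | $a$ |

A remainder is a copy of $a-P\lfloor a/P\rfloor$. Call the buffer layer $0$, and insert copies so that every later layer reads only the layer before it. There are $O(1)$ layers and $O(M)$ cells.

Let layer $j$ compute its value for time $t$ at step $t+j$. Every update then depends only on the current input and the previous state, so it has the form (3). Since $G$ has no constant term, each layer stays zero until the first word reaches it. A padding token clears the buffer. As that time passes through the layers, it clears every gate and leaves the outputs unchanged. Thus $O(1)$ padding tokens suffice. Counters are at most $T$ and the depth is constant, so all integers are bounded by $(MT)^{O(1)}$.

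(b) First use cells $r_t=\mathbf 1[F>0]\,r_{t-1}+\mathbf 1[I>0]\,G$, with $G$ linear and with $F,I$ affine and taking values in $\mathbb Z+\frac12$. One such cell can implement a buffer entry, a copy, a counter, an output, or multiplication by a bit. A comparison is $\mathbf 1[a+\frac12>0]\,e_t$.

To compute $a\bmod P$, add a multiple of $Pe_t$ to make $a$ nonnegative. Then subtract $2^jP$ whenever possible, for decreasing $j$. To compute $ab$, write it as $(a+Ue_t)b-Ub$ with $a+Ue_t\ge0$. Extract the bits of $a+Ue_t$ in the same way, adding $2^jb$ whenever bit $j$ is set.

Each procedure takes $O(\log M)$ layers of $O(1)$ cells. Including copies, the whole circuit has $O(\log M)$ layers of width $O(M)$. The delay and padding argument of (a) applies again.

Now replace each update by
$$\tilde r_t=\operatorname{sigm}(F/\kappa)\,\tilde r_{t-1}+\operatorname{sigm}(I/\kappa)\,\frac{\tanh(\kappa G)}{\kappa},$$
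with $F,I,G$ evaluated on the input and on $\tilde r_{t-1}$. The state $h_t=\kappa\tilde r_t$ obeys (3). The exact values of $F$ and $I$ are never zero, so induction on $t$ gives $\tilde r_t\to r_t$ as $\kappa\downarrow0$. There are finitely many documents, so one sufficiently small $\kappa$ works for all of them. □

## C PROOF OF THEOREM 4.2

Fix $\theta$ with $\|\theta\|\le B$. By the minimax theorem and faithfulness,
$$\min_{\|\beta\|\le B}\ \max_{z\in\mathcal Z}\big(\langle\theta,z\rangle-\langle\beta,Az\rangle\big)=\max_{z\in\mathcal Z}\big(\langle\theta,z\rangle-B\|Az\|\big)\le\varepsilon B.$$
Since $\mathcal Z$ is symmetric, some $\beta$ with $\|\beta\|\le B$ satisfies $|\langle A^\top\beta-\theta,x\rangle|\le\varepsilon B$ on $\mathcal X$. The loss is 1-Lipschitz, so $\ell_{\mathcal D}(\beta)\le\ell_{\mathcal D}(\theta)+\varepsilon B$.

If $\theta$ is an unconstrained minimizer, the gradient of $\ell_{\mathcal D}$ vanishes there. Since $\ell''\le1/4$, Taylor's theorem gives
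$$\ell_{\mathcal D}(\beta)-\ell_{\mathcal D}(\theta)\le\tfrac18\,\mathbb E\langle A^\top\beta-\theta,x\rangle^2\le\varepsilon^2B^2/8.$$
Finish by applying Theorem A.4 with $\lambda=(R/B)\sqrt{\log(1/\delta)/m}$. □

## D PROOF OF LEMMA 4.1

Whenever an accuracy parameter $s$ is fixed, $P$ denotes a prime in $[8s^2,16s^2]$. Thus $P^{-1/4}\le s^{-1/2}$.

### D.1 Measuring Several Orders Together

**Lemma D.1.** *Let $\mathcal B$ be a nonempty finite family of tuples $S=(S_1,\dots,S_r)$ of key sets, with $|S_k|\le L$. Put*
$$\mathcal M=\operatorname{aconv}\{L^{-1}[\mathbf 1_{S_1},\dots,\mathbf 1_{S_r}]:S\in\mathcal B\}.$$
*Let $\sigma_{k,i}$, for $k\le r$ and $i\le H$, be independent hashes of the form (2). Suppose that for each $S\in\mathcal B$ the values of $\sigma_{k,i}$ on $S_k$ are independent and centered. Then for some outcome, every $\nu=[\nu_1,\dots,\nu_r]\in\mathcal M$ satisfies*
$$\|\nu\|\le50\Big(\frac1H\sum_{k,i}\langle\sigma_{k,i},\nu_k\rangle^2\Big)^{1/2}+C\sqrt{\frac{r+\log|\mathcal B|}{HL}}+50\sqrt r\,P^{-1/4}.$$

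*Proof.* Define $\Delta(\nu)\in\mathbb R^r$ by
$$\Delta_k(\nu)=\frac1H\sum_i\big(\mathbb E|\langle\sigma_{k,i},\nu_k\rangle|-|\langle\sigma_{k,i},\nu_k\rangle|\big).$$
Fix a unit vector $\lambda\in\mathbb R^r$ and $\kappa>0$. A linear functional attains its largest absolute value on $\mathcal M$ at one of the generators. Theorem A.3 and Hoeffding's lemma therefore give
$$\mathbb E\exp\Big(\kappa\sup_\nu|\langle\lambda,\Delta(\nu)\rangle|\Big)\le\mathbb E\max_{S\in\mathcal B}\exp\Big(\frac{4\kappa}{HL}\Big|\sum_{k,i}\sum_{g\in S_k}\epsilon_{k,i}\lambda_k\sigma_{k,i}(g)\Big|\Big)\le2|\mathcal B|\,e^{8\kappa^2/(HL)}.$$
In the last step we conditioned on the signs. For each $S$ the summands are then independent, centered, and bounded by $|\lambda_k|$.

Take a $\frac12$-net $\mathcal N$ of the unit sphere with $|\mathcal N|\le5^r$, so that $\|\Delta\|\le2\max_{\lambda\in\mathcal N}|\langle\lambda,\Delta\rangle|$. Summing over the net, applying Jensen's inequality and optimizing $\kappa$ yields
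$$\mathbb E\sup_\nu\|\Delta(\nu)\|\le2\sqrt{\frac{32\ln(2\cdot5^r|\mathcal B|)}{HL}}.$$
Fix an outcome whose supremum is at most this bound. By (H2) and Cauchy–Schwarz,
$$\frac{\|\nu_k\|}{50}\le\Big(\frac1H\sum_i\langle\sigma_{k,i},\nu_k\rangle^2\Big)^{1/2}+|\Delta_k(\nu)|+P^{-1/4}.$$
Take the Euclidean norm over $k$. □

### D.2 Repetitive and Generic k-Grams

Sections D.2–D.5 treat BonG, with word vectors of dimension $q=1+\lceil\log V\rceil$. Fix $s\ge1$ and a power of two $K\le n$, and set
$$J=\{k:K\le k<2K,\ k\le n\},\qquad\|\mu\|_J^2=\frac1K\sum_{k\in J}\|\mu_k\|^2,$$
$$L=\min(s,\lceil K/3\rceil),\qquad W=3L-2\le K.$$

For $t\ge W$, the *window* at time $t$ is $u_t=(w_{t-W+1},\dots,w_t)$. The window, and the time $t$, are called *periodic* if $u_t$ has a period smaller than $L$. Times before $W$ are not periodic. Let $c_t$ be the number of consecutive periodic times ending at $t$.

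For $k\in J$, call a $k$-gram *repetitive* if all its length-$W$ substrings are periodic, and *generic* otherwise. A repetitive $k$-gram ends at time $t$ exactly when $c_t>k-W$. Split the coordinates accordingly, as $\mu_k=\mu_k^{\rm rep}+\mu_k^{\rm gen}$.

Cut the times $K,\dots,|\omega|$ into consecutive *blocks* of length $L$, the last possibly shorter. Since $L\le K$, there are at most $T/L$ blocks. An *orbit* is the set of length-$W$ substrings of a bi-infinite word whose least period is smaller than $L$.

**Lemma D.2.**

*(a) A repetitive $k$-gram is determined by its last window.*

*(b) If a generic $k$-gram ends at time $t$, then it determines the pair $(u_t,c_t)$. The pairs $(u_t,c_t)$ at different times of a block are distinct.*

*(c) There are at most $V^p$ orbits of size $p$. The periodic windows of a block, if there are any, lie in one orbit $O$, and each occurs at most $2L/|O|$ times in the block.*

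*Proof.* A periodic window $u_t$ extends to a bi-infinite word of period smaller than $L$, aligned with the document. This extension is unique by Theorem A.1. If two periodic times differ by less than $L$, their windows overlap in at least $2L-1$ positions, so their extensions coincide. Applying this to consecutive times proves (a).

It also shows that all periodic times in a block have the same extension. Let $p$ be its least period. If two length-$W$ substrings of the extension are equal, Theorem A.1 shows that their displacement is a period, and hence a multiple of $p$. So the orbit has exactly $p$ elements and is determined by $p$ words. Each element occurs at most $\lceil L/p\rceil\le2L/p$ times in the block. This proves (c).

A generic $k$-gram contains a window that is not periodic, and the position of the last such window determines $c_t$. Finally, suppose $u_t=u_{t'}$ with $0<t'-t<L$. Then $w_{t-W+1},\dots,w_{t'}$ has period $t'-t$. All times from $t$ to $t'$ are therefore periodic, and $c_{t'}=c_t+t'-t\ne c_t$. This proves (b). □

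These quantities have a window circuit of size $O(s\log V)$. For each $p<L$, test whether $w_t=w_{t-p}$ by comparing $\langle v_{w_t},v_{w_{t-p}}\rangle$ with $q$, and feed the resulting bit to a counter. Time $t$ is periodic exactly when, for some $p$, that counter is at least $W-p$. One more counter gives $c_t$.

### D.3 The Generic Part

**Lemma D.3.** *There is a matrix $A^{\rm gen}$, computed by a window circuit of size $O(s\log V)$, such that every $z\in\mathcal Z$ satisfies $\|A^{\rm gen}z\|\le C$ and $\|\mu^{\rm gen}\|_J\le\|A^{\rm gen}z\|+C/\sqrt s$.*

*Proof.* By Lemma D.2(b), a generic $k$-gram ends at most once in each block. Hence $\|\mu_k^{\rm gen}\|_\infty\le1/L$ and $\|\mu_k^{\rm gen}\|^2\le1/L$. If $L=s$, take $A^{\rm gen}=0$.

Otherwise $L=\lceil K/3\rceil$ and $K<3s$. For a block, let $S_k$ be the set of generic $k$-grams ending in it. Let $\mathcal B$ contain the tuples $(S_k)_{k\in J}$ of all blocks of all documents. A tuple is determined by the block length and a string of at most $2K+L$ words, so $\log|\mathcal B|=O(K\log V)$.

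For a document, $\mu^{\rm gen}$ is the sum over its blocks of $T^{-1}[\mathbf 1_{S_k}]_{k\in J}$. There are at most $T/L$ blocks, so $\mu^{\rm gen}$ lies in the set $\mathcal M$ of Lemma D.1. The same then holds for every $z\in\mathcal Z$.

The key of a generic $k$-gram is the concatenation of its word vectors. Its tag is $(u_t,c_t)$, with $u_t$ also encoded by word vectors. Since $c_t<2K<P$, distinct tags remain distinct over $\mathbb F_P$. Apply Lemma 3.1 to the family of tag sets of all the sets $S_k$. This gives one map $\psi$, common to all orders in $J$, with $O(K\log V)$ coordinates. By Lemma D.2(b) and (H1), the hypothesis of Lemma D.1 holds.

Take $H=\lceil s\log V/K\rceil$, and let the rows of $A^{\rm gen}$ be $50(HK)^{-1/2}\langle\sigma_{k,i},\mu_k^{\rm gen}\rangle$. There are at most $HK=O(s\log V)$ rows, and $\|A^{\rm gen}z\|\le50$. Dividing the conclusion of Lemma D.1 by $\sqrt K$ leaves an additive error of at most
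$$C\sqrt{\frac{\log V}{HL}}+50P^{-1/4}\le\frac C{\sqrt s}.$$

The circuit buffers $2K=O(s)$ words. At each time it evaluates $\psi$ once, on $(u_t,c_t\mathbf 1[c_t<2K])$. This is the tag of every generic $k$-gram ending at $t$ with $k\in J$. Each row then needs $O(1)$ gates to compute the integer $P\sigma_{k,i}$, multiply it by $\mathbf 1[t\ge k]\,\mathbf 1[c_t\le k-W]$, and accumulate. The bit $\mathbf 1[t\ge k]$ is the first coordinate of a buffer slot. □

### D.4 The Repetitive Part

**Lemma D.4.** *There is a matrix $A^{\rm rep}$, computed by a window circuit of size $O(s\log V)$, such that every $z\in\mathcal Z$ satisfies $\|A^{\rm rep}z\|\le C$ and $\|\mu^{\rm rep}\|_J\le\|A^{\rm rep}z\|+C/\sqrt s$.*

*Proof.* If $L=1$ there are no repetitive $k$-grams, so assume $L\ge2$. By Lemma D.2(a), we may relabel $\mu_k^{\rm rep}$ as a vector $\nu_k$ indexed by periodic windows. For a document,
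$$\nu_k(u)=T^{-1}\,\#\{t:u_t=u,\ c_t>k-W\}.$$

*Reducing to $s$ orders.* Let $k_j=K+\lfloor(j-1)|J|/s\rfloor$ for $j=1,\dots,s$. An initial segment of $J$ with $a$ elements contains $k_j$ for exactly $\lceil as/|J|\rceil$ indices $j$. The average of its indicator over $J$ and the average over the $k_j$ thus differ by at most $1/s$.

Write $z=\sum_\omega\alpha_\omega x(\omega)$ with $\sum|\alpha_\omega|\le1$. With primes referring to $\omega'$,
$$\|\nu_k\|^2=\sum_{\omega,t}\sum_{\omega',t'}\frac{\alpha_\omega\alpha_{\omega'}}{T^2}\,\mathbf 1[u_t=u'_{t'}]\;\mathbf 1[k<W+\min(c_t,c'_{t'})].$$
As a function of $k$, this is a combination of indicators of initial segments, of total absolute weight at most $1$. Since $|J|\le K$,
$$\|\mu^{\rm rep}\|_J^2\le\rho(z)^2+\frac1s,\qquad\text{where }\rho(z)^2=\frac1s\sum_j\|\nu_{k_j}\|^2.\tag{7}$$

*The rows.* Use each periodic window as its own key and tag. Apply Lemma 3.1 to the family of orbits, which has at most $V^L$ members. The map $\psi$ has $O(s\log V)$ coordinates. Let $H=\lceil s\log V\rceil$. Draw independent hashes $\sigma_i$ and independent uniform signs $b_{ij}$, for $i\le H$ and $j\le s$. Define
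$$y_i(z)=\frac1{\sqrt s}\sum_jb_{ij}\nu_{k_j},\qquad Y_i(z)=\langle\sigma_i,y_i(z)\rangle,$$
$$R_i(j)=\frac1{\sqrt s}\sum_{j'\le j}b_{ij'},\qquad R_i^*=\max_{0\le j\le s}|R_i(j)|.$$
Doob's inequality gives $\mathbb E(R_i^*)^2\le4$. For a document, put $j_t=\#\{j:c_t>k_j-W\}$. Then
$$y_i(x(\omega))=\frac1T\sum_{t\ge K\text{ periodic}}R_i(j_t)\,e_{u_t}.\tag{8}$$
In particular $|Y_i(z)|\le\|y_i(z)\|_1\le R_i^*$ on $\mathcal Z$.

Expanding in the signs gives $\mathbb E\|y_i\|^2=\rho^2$ and $\mathbb E\|y_i\|^4\le3\rho^4$. By (6), $\mathbb E\|y_i\|\ge\rho/\sqrt3$. Applying (H2) conditionally on the signs, we obtain
$$\mathbb E|Y_i(z)|\ge\rho(z)/90-2P^{-1/4}.\tag{9}$$

*Uniformity over $\mathcal Z$.* With further independent signs $\epsilon_i$, set
$$\Delta=\sup_{z\in\mathcal Z}\Big|\frac1H\sum_i\big(|Y_i(z)|-\mathbb E|Y_i(z)|\big)\Big|,\qquad X_u=\max_j\Big|\frac1H\sum_i\epsilon_i\sigma_i(u)R_i(j)\Big|.$$
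Let $X_O$ be the average of $X_u$ over an orbit $O$. By (8), Lemma D.2(c) and the bound on the number of blocks, every document satisfies
$$\Big|\frac1H\sum_i\epsilon_iY_i(x(\omega))\Big|\le\frac1T\sum_{t\ge K\text{ periodic}}X_{u_t}\le2\max_OX_O.$$
Theorem A.3 therefore gives $\mathbb E\Delta\le8\,\mathbb E\max_OX_O$.

Condition on all the signs $\epsilon_i$ and $b_{ij}$. The variables $X_u$ then have a common mean, which we call $\bar X$. Put $\upsilon=H^{-2}\sum_i(R_i^*)^2$. If $|O|=p$, then by (H1) $X_O$ is a function of the $Hp$ independent variables $\sigma_i(u)$. Changing one of them changes $X_O$ by at most $2R_i^*/(Hp)$. McDiarmid's inequality gives
$$\Pr[X_O\ge\bar X+a]\le e^{-pa^2/(2\upsilon)}.$$
Take $a^2=2\upsilon(\ln(2V)+b)$ with $b\ge0$. There are at most $V^p$ orbits of size $p$, so the union bound over all orbits is at most $\sum_{p\ge1}(e^{-b}/2)^p\le e^{-b}$. The conditional mean of $\max_OX_O$ is thus at most $\bar X+C\sqrt{\upsilon\log V}$.

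We have $\mathbb E\upsilon\le4/H$. Given the hashes and the $\epsilon_i$, the average inside $X_u$ is a martingale in $j$ whose final second moment is at most $1/H$. Doob's inequality gives $\mathbb E\bar X=\mathbb EX_u\le2/\sqrt H$. Consequently
$$\mathbb E\Delta\le C\sqrt{\log V/H}\le C/\sqrt s.$$

By Markov's inequality, some outcome has both $\Delta\le3\,\mathbb E\Delta$ and $H^{-1}\sum_i(R_i^*)^2\le12$. Fix it, and let the rows of $A^{\rm rep}$ be $90H^{-1/2}Y_i$. Then $\|A^{\rm rep}z\|\le90\sqrt{12}$. By (9) and Cauchy–Schwarz,
$$\rho(z)\le\|A^{\rm rep}z\|+90\Delta+180P^{-1/4}.$$
Together with (7), this proves the required inequality.

*The circuit.* It buffers $W=O(s)$ words, evaluates $\psi(u_t)$, and computes the $s$ bits $\mathbf 1[c_t>k_j-W]$. The integer $\sqrt s\,R_i(j_t)$ is a linear combination of these bits, and it vanishes unless $t\ge K$ and $t$ is periodic. Each row multiplies this integer by $P\sigma_i(u_t)$ and accumulates, using $O(1)$ gates. □

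### D.5 Combining the Orders

*Proof of Lemma 4.1 for BonG.* Write $J_K$ for the set $J$ belonging to $K$. Then $\|z\|^2=\sum_K(K/n)\|\mu\|_{J_K}^2$, where $K$ ranges over the powers of two up to $n$. Discard the terms with $K<n/s$, which contribute at most $2/s$.

For each remaining $K$, apply Lemmas D.3 and D.4 with accuracy parameter
$$s_K=\lceil s\sqrt{K/n}\,\rceil\le2s\sqrt{K/n}.$$
Let $A$ stack the resulting matrices, each multiplied by $\sqrt{K/n}$. Since $\sum_KK/n\le2$, we have $\|Az\|\le C$. The generic and repetitive parts have disjoint supports, so the triangle inequality gives
$$\|z\|\le\|Az\|+\Big(\frac2s+C\sum_K\frac{K}{ns_K}\Big)^{1/2}\le\|Az\|+\frac C{\sqrt s}.$$
Here we used $\sum_K\sqrt{K/n}=O(1)$. The same sum shows that the circuits, run side by side, have total size $O(\sum_Ks_K\log V)=O(s\log V)$. □

### D.6 Cooccurrences

*Proof of Lemma 4.1 for BonC.* We first show that for $k<n$ the same $k$-set cannot end at two times $t<t'$ with $t'-t<n$.

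- If $t'-t\le k$, then $w_{t+1}$ belongs to the later set. It would repeat one of the preceding $k$ words.
- If $t'-t>k$, then $w_{t'-k+1}$ would repeat a word at distance at most $t'-t$.

Both are excluded in the BonC setting.

Cut the times $1,\dots,|\omega|$ into at most $2T/n$ blocks of length at most $n$. For $k<n$, each $k$-set ends at most once per block, so $\|\mu_k\|^2\le2/n$. Thus $\|z\|^2\le3/n$ on $\mathcal Z$, and $A=0$ suffices if $n>s$. Assume from now on that $n\le s$.

Choose word vectors of dimension $q=O(n\log V)$ such that distinct sets of the same size, at most $n$, have distinct sums. Random signs achieve this, since each of at most $nV^{2n}$ pairs collides with probability at most $2^{-(q-1)}$. Use $\sum_{w\in g}v_w$ as both the key and the tag of a set $g$. These remain distinct over $\mathbb F_P$ because $P>2n$.

For the orders $k<n$, let $\mathcal B$ contain the tuples of $k$-sets arising from blocks. Then $\log|\mathcal B|=O(n\log V)$. With $L=n$, the vector $\frac12[\mu_1,\dots,\mu_{n-1}]$ lies in $\mathcal M$. Give each order its own map $\psi$ from Lemma 3.1, and apply Lemma D.1 with $H=\lceil s\log V/n\rceil$. This yields
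$$\Big(\frac1n\sum_{k<n}\|\mu_k\|^2\Big)^{1/2}\le50\Big(\frac1{Hn}\sum_{k<n}\sum_i\langle\sigma_{k,i},\mu_k\rangle^2\Big)^{1/2}+\frac C{\sqrt s}.$$

For order $n$, apply Lemma D.1 with $r=L=1$, with $\mathcal B$ the at most $V^n$ singletons, and with $H'=\lceil s\log V\rceil$ hashes. This yields
$$\frac{\|\mu_n\|}{\sqrt n}\le50\Big(\frac1{H'n}\sum_i\langle\sigma_{n,i},\mu_n\rangle^2\Big)^{1/2}+\frac C{\sqrt s}.$$

Stack the rows appearing on the two right sides. The resulting matrix has $O(s\log V)$ rows, is $(\mathcal X,C/\sqrt s)$-faithful, and satisfies $\|Az\|\le50\sqrt2$.

The buffer of $n$ words has $O(n^2\log V)$ entries, and all keys are linear functions of it. The $n$ maps $\psi$ cost $O(n\log V)$ gates each. Each row costs $O(1)$ further gates. □

## E PROOF OF THEOREM 5.1

**Lemma E.1.** *Under the hypotheses of Theorem 5.1, there is an integer $p$ with $4\log d\le p\log V\le5d$ and the following property. For some $N\ge V^{p/2}$ there are documents $\omega_1,\dots,\omega_N$ and disjointly supported vectors $\theta_1,\dots,\theta_N$ with $\|\theta_j\|^2\le8p$ and $\langle\theta_j,x(\omega_{j'})\rangle=\mathbf 1[j=j']$.*

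*Proof.* For BonG take $p=\lceil4\log d/\log V\rceil\le\lceil n/2\rceil$. Then $4\log d\le p\log V\le4\log d+\log V\le5d$. Choose one string of length $p$ from each rotation class, and repeat it to length $T$. This gives at least $V^p/p\ge V^{p/2}$ documents, because $V^{p/2}\ge d^2\ge64$.

For $k\ge p$, different documents in this family have disjoint sets of $k$-grams. Each $\mu_k(\omega_j)$ has mass at least $1/2$ on at most $p$ coordinates. Let $x_j$ be the restriction of $x(\omega_j)$ to the orders $k\ge\lceil n/2\rceil$. There are at least $n/2$ such orders, so $\|x_j\|^2\ge1/(8p)$. Take $\theta_j=x_j/\|x_j\|^2$.

For BonC take $p=n$. For each of the $\binom Vn\ge V^{n/2}$ sets of $n$ words, use a document of length $T$ that cycles through the set. Its only nonzero coordinate of order $n$ is indexed by that set, and is at least $1/(2\sqrt n)$. Let $\theta_j$ be the appropriate multiple of this coordinate vector. □

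*Proof of Theorem 5.1.* Put
$$a=\Big\lceil\frac{12d}{p\log V}\Big\rceil,\qquad\gamma=\frac B{12}\sqrt{\frac{\log V}d}\le\frac1{12}.$$
Then $a\le d\le V^{p/4}$ and $ap\log V\le17d$. Also $\binom Na\ge(N/a)^a\ge V^{pa/4}\ge8^d$.

Let $E=\{(\langle\beta,\phi(\omega_j)\rangle)_{j\le N}:\beta\in\mathbb R^d\}$, a subspace of dimension at most $d$. Suppose that every vector $\gamma\mathbf 1_S$ with $|S|=a$ had a point of $E$ at $\ell_\infty$ distance less than $\gamma/4$. These points would have norm at most $5\gamma/4$ and pairwise distances greater than $\gamma/2$. A volume comparison in $E$ allows at most $6^d$ such points, which is a contradiction.

So some $f=\gamma\mathbf 1_S$ has distance at least $\gamma/4$ from $E$. By duality, there is a vector $\pi\perp E$ with $\|\pi\|_1=1$ and $\langle\pi,f\rangle\ge\gamma/4$. The classifier $\theta=\gamma\sum_{j\in S}\theta_j$ has score $f_j$ on $\omega_j$, and $\|\theta\|^2\le8ap\gamma^2\le B^2$. In both parts of the theorem we draw $\omega_j$ with probability $|\pi_j|$.

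(a) Label $\omega_j$ by the sign of $\pi_j$. By Jensen's inequality, any score vector $g\in E$ has loss at least $\ell(\langle\pi,g\rangle)=\ln2$. On the other hand, $\ell(t)\le\ln2-t/2+t^2/8$, so
$$\ell_{\mathcal D}(\theta)\le\ln2-\gamma/8+\gamma^2/8\le\ln2-\gamma/16.$$

(b) Label $\omega_j$ positively with probability $1/(1+e^{-f_j})$. The conditional loss, as a function of the score, is minimized at $f_j$. Hence $\theta_0=\theta$ minimizes $\ell_{\mathcal D}$.

The conditional loss is convex, with second derivative at least $1/10$ on $[-2,2]$. At score $g_j$ it therefore exceeds its minimum by at least $\Psi(|g_j-f_j|)/10$. Here $\Psi(t)=t^2/2$ for $0\le t\le1$ and $\Psi(t)=t-1/2$ for $t>1$. For $g\in E$,
$$\sum_j|\pi_j|\,|g_j-f_j|\ge\langle\pi,f-g\rangle\ge\gamma/4.$$
Since $\Psi$ is convex and increasing, Jensen's inequality shows that the excess loss is at least $\Psi(\gamma/4)/10=\gamma^2/320$. □
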